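# Convergence of Feature-Based Value Iteration Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsitsiklis and Van Roy (1996) proved that value iteration with a linear architecture, fitted at representative states, converges when a coefficient $\beta'$ determined by the features and the discount factor is below one. We show that no decidable necessary and sufficient condition can replace theirs. For every rational discount factor in $(0,1)$ and every rational $\beta'>1$, there is a fixed state space with eleven features and coefficient $\beta'$ on which convergence is undecidable, even if all costs are zero. The input consists of the actions, whose number is not bounded, and their transition probabilities. For $\beta'\le1$, the question is decidable. The same examples prove undecidability for least-squares value iteration and for its incremental version with stepsizes $1/(t+t_0)$. With these stepsizes, almost sure convergence of Q-learning with ten linear features is also undecidable, even along a single trajectory with uniformly random actions. The main step is to prove that global asymptotic stability is undecidable for continuous, homogeneous, piecewise linear differential equations in dimension ten.

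**Keywords:** Compact representation, dynamic programming, features, Q-learning, stability, stochastic approximation, undecidability.

## 1. Introduction

Large stochastic control problems are commonly treated by approximating the cost-to-go function with a linear combination of features and adapting value iteration to work on the weights. The resulting algorithms are simple, but they need not converge. Baird (1995) and Tsitsiklis and Van Roy (1996) gave examples in which every cost is zero, so that the zero weight vector is exactly right, and yet the weights grow without bound. Mehta and Meyn (2026) give further examples for Q-learning.

These examples prompted a search for conditions that guarantee convergence. Assumption 2 of Tsitsiklis and Van Roy (1996) limits extrapolation from a set of representative states through a coefficient $\beta'<1$. Gordon (1995) requires a nonexpansive fit. Melo, Meyn and Ribeiro (2008) impose matrix inequalities, and Lee and Lim (2026) study Q-learning as a switching system. When there are no control decisions, the mean dynamics are linear and their stability is settled by eigenvalues. It is natural to hope for a similarly exact criterion in the presence of control, at least when Assumption 2 is only slightly violated.

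The aim of this paper is to show that there is no such criterion. For any rational $\beta'>1$ we fix a state space and eleven features, and we turn any computer program into a zero-cost problem on that state space. If the program halts, three standard versions of value iteration converge from every initial vector. If it does not, all three diverge from a specified initial vector, the randomized version doing so with positive probability. For the algorithm of Tsitsiklis and Van Roy, the picture is then as follows.

| Coefficient | Convergence from every initial vector |
|---|---|
| $\beta'<1$ | always holds (Tsitsiklis and Van Roy, 1996) |
| $\beta'=1$ | decidable (Theorem 2) |
| any fixed rational $\beta'>1$ | undecidable, with eleven features (Theorem 1) |

Stability is known to be undecidable for discrete-time piecewise affine systems (Blondel et al., 2001a, 2001b). That work does not reach algorithms with diminishing stepsizes, which are governed by differential equations and perturbed by noise. We construct a continuous piecewise linear vector field that simulates a machine exactly, both in continuous time and under all sufficiently small Euler steps of the form $1/N$. The simulation works from an open set of initial conditions, and this allows it to survive the noise.

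Section 2 sets up the notation. Section 3 presents the results on value iteration, and Section 4 the result on Q-learning. Section 5 states the underlying theorem on piecewise linear systems and relates it to earlier work. Appendices A and B prove that theorem, Appendix C treats stochastic approximation, and Appendices D and E prove the theorems of Sections 3 and 4.

## 2. Markov Decision Problems and Features

We consider a state space $S$ with $n$ elements, finite action sets $U(i)$, transition probabilities $p_{ij}(u)$, costs $c_{iu}$, and a discount factor $\beta\in(0,1)$. All data are rational. The dynamic programming operator is

$$T_i(V)=\min_{u\in U(i)}\Big(c_{iu}+\beta\sum_{j\in S}p_{ij}(u)V_j\Big),$$

and its fixed point is the optimal cost-to-go vector $V^*$.

Each state has a feature vector $F(i)\in\Re^K$. The matrix $M$ with rows $F(i)^T$ has full column rank, and a parameter vector $W$ represents the cost-to-go vector $MW$. In a *zero-cost* problem, all $c_{iu}$ vanish, so $V^*=0$ is represented exactly by $W=0$.

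We write $\|\cdot\|$ for the maximum norm and the induced matrix norm, $e_k$ for the $k$th unit vector, and $x_+$ for $\max(x,0)$.

A *two-counter machine* is a finite program that can increment two nonnegative counters, decrement them, and test them for zero. It is undecidable whether such a machine halts when started with both counters at zero (Minsky, 1967).

## 3. Value Iteration with Linear Architectures

### 3.1. Algorithmic Model

We study three algorithms. The first two appear in Sections 7 and 4 of Tsitsiklis and Van Roy (1996). The third is the incremental form of the second.

*Algorithm I (representative states).* Fix states $i_1,\dots,i_K$ with linearly independent feature vectors, and determine $W(t+1)$ from

$$F(i_k)^TW(t+1)=T_{i_k}(MW(t)),\qquad k=1,\dots,K.$$

*Algorithm II (least squares).* Let

$$W(t+1)=(M^TM)^{-1}M^T\,T(MW(t)).$$

*Algorithm III (incremental).* Fix $t_0\ge1$. At each time $t$, draw a state $i$ uniformly and independently of the past, and let

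$$W(t+1)=W(t)+\frac{1}{t+t_0}F(i)\Big(T_i(MW(t))-F(i)^TW(t)\Big).$$

In terms of $V(t)=MW(t)$, each of Algorithms I and II has the form $V(t+1)=\Pi\,T(V(t))$ for a linear projection $\Pi$. We call $\beta\|\Pi\|$ the *gain* of the algorithm. For Algorithm I, the gain is the smallest coefficient $\beta'$ that can be used in the representation required by Assumption 2 of Tsitsiklis and Van Roy. That assumption says precisely that the gain is less than one.

### 3.2. Undecidability Theorem

**THEOREM 1** *Let $\beta\in(0,1)$ and $\beta'>1$ be rational. There exist a state space, $K=11$ features, and representative states, all depending only on $\beta$ and $\beta'$, for which Algorithm I has gain $\beta'$, Algorithm II has gain at most $\beta'$, and the following holds. From any two-counter machine $\mathcal C$, one can compute a zero-cost problem on this state space and a rational vector $W^\circ$ such that:*

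*(a) If $\mathcal C$ halts, then for every $W(0)$, Algorithms I and II converge to zero geometrically, and Algorithm III converges to zero with probability 1 for every $t_0$.*

*(b) If $\mathcal C$ does not halt and $W(0)=W^\circ$, then $\|W(t)\|$ grows geometrically under Algorithms I and II. Under Algorithm III, the probability that $\|W(t)\|\to\infty$ is positive for every $t_0$ and tends to 1 as $t_0\to\infty$.*

*In particular, for each of the three algorithms, convergence from every initial vector is undecidable.*

The proof is in Appendix D. Every feature vector in the example is a multiple of a unit vector. For $\beta=0.9$ and $\beta'=1.8$, there are 144 states, and the features take only the values $0$, $1$, and $\pm2$. The machine enters only through the actions available at the eleven representative states.

### 3.3. Role of the Gain

The requirement $\beta'>1$ cannot be weakened. This follows from known results on nonexpansive maps, as we verify in Appendix D.

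**THEOREM 2** *For Algorithms I and II with gain at most one, and with arbitrary rational costs and any number of features, it is decidable whether the algorithm converges from every initial vector. It is also decidable whether the limit always represents $V^*$.*

Together, the two theorems show how far Assumption 2 can be improved. Up to gain one, it can be replaced by an exact test. In any larger range, every decidable sufficient condition misses some zero-cost problems on which convergence is geometric.

Running the algorithm does not provide a test either. Among the convergent problems of Theorem 1, no computable function of the data bounds the overshoot $\sup_t\|W(t)\|/\|W(0)\|$ of Algorithm I or II. Otherwise we could decide halting by running $\mathcal C$ alongside the algorithm, started at $W^\circ$, until either $\mathcal C$ halts or the bound is exceeded.

Theorem 1 concerns the algorithms as specified. As in the two-state counter-example of Tsitsiklis and Van Roy, another choice of representative states would satisfy Assumption 2. Convergence of Algorithms II and III is therefore undecidable even for features that satisfy that assumption.

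## 4. Q-Learning with Linear Architectures

Without control decisions, sampling along a trajectory removes the divergence of temporal-difference learning (Tsitsiklis and Van Roy, 1997). We now show that, with control decisions, undecidability persists under such sampling. It also persists with a bounded number of actions, if the number of states may grow.

### 4.1. Algorithmic Model

Each state-action pair has a feature vector $F(i,u)\in\Re^K$, and these vectors span $\Re^K$. A single trajectory $i(0),i(1),\dots$ is generated by choosing each action $u(t)$ uniformly from $U(i(t))$. With $F_t=F(i(t),u(t))$, the linear version of Q-learning (Watkins and Dayan, 1992) is

$$W(t+1)=W(t)+\frac{1}{t+t_0}F_t\Big(c_{i(t)u(t)}+\beta\min_{u}F(i(t+1),u)^TW(t)-F_t^TW(t)\Big).$$

### 4.2. Undecidability Theorem

**THEOREM 3** *Let $\beta\in(0,1)$ be rational. From any two-counter machine $\mathcal C$, one can compute a zero-cost problem with $K=10$ features and at most $\lceil32/\beta^2\rceil$ actions per state, a state $o$, and a rational vector $W^\circ$. Every state-action pair is visited infinitely often with probability 1, and the following hold:*

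*(a) If $\mathcal C$ halts, then $W(t)\to0$ with probability 1, for every $i(0)$, $W(0)$, and $t_0\ge1$.*

*(b) If $\mathcal C$ does not halt, $i(0)=o$, and $W(0)=W^\circ$, then the probability that $\|W(t)\|\to\infty$ is positive for every $t_0\ge1$ and tends to 1 as $t_0\to\infty$.*

The proof is in Appendix E.

## 5. Piecewise Linear Systems

### 5.1. Stability Theorem

We call a function *piecewise linear* if its components are built from rational affine functions by addition, multiplication by rational constants, minimum, and maximum. Such a function is Lipschitz continuous, with a computable constant. It is *homogeneous* if no constant terms are used, in which case $f(a\xi)=af(\xi)$ for $a\ge0$.

For a positive integer $N$, an *$N$-trajectory* of $f$ is a sequence satisfying

$$\xi(t+1/N)=\xi(t)+f(\xi(t))/N,\qquad t=0,\ 1/N,\ 2/N,\dots$$

An *$\infty$-trajectory* is a solution of $\dot\xi=f(\xi)$.

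**THEOREM 4** *From any two-counter machine $\mathcal C$, one can compute a homogeneous piecewise linear $f:\Re^{10}\to\Re^{10}$, a rational point $\xi^\circ$, and an integer $N_0$ such that the following hold whenever $N_0\le N\le\infty$:*

*(a) If $\mathcal C$ halts, there exist $c,\sigma>0$ such that every $N$-trajectory satisfies $\|\xi(t)\|\le ce^{-\sigma t}\|\xi(0)\|$.*

*(b) If $\mathcal C$ does not halt, every $N$-trajectory that starts in a certain neighborhood of $\xi^\circ$ satisfies $\|\xi(t)\|\ge2^{t-1}$.*

The construction has three layers. We first replace $\mathcal C$ by a stack machine that stops from *every* configuration if $\mathcal C$ halts. We then carry out each of its steps by six shears, implemented by pulses whose Riemann sums equal their integrals. Finally, we let the state expand while the simulation is legal, and we add a monitor variable that switches permanently to contraction when it is not.

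### 5.2. Related Work

The closest earlier results are those of Blondel et al. (2001a, 2001b), who prove that stability is undecidable for discrete-time piecewise affine and saturated linear systems. We follow them in reducing from a mortality problem and in arranging for illegal states to die out. Prabhakar and Viswanathan (2013) prove undecidability in continuous time for hybrid systems with piecewise constant, hence discontinuous, derivatives. The mean vector field of Q-learning is continuous, and for zero costs it is homogeneous. We know of no earlier undecidability theorem for the stability of such piecewise linear fields, or for the algorithms considered here. The theorem of Blondel and Tsitsiklis (2000) on matrix products concerns arbitrary switching, whereas here the switching is dictated by the greedy policy.

Several tools are borrowed. The recursive restarts in Appendix A are an idea of Hooper (1966). We give a short version for four stacks, because we also need an infinite run that ignores the deeper initial contents of the stacks. Encoding stacks by real numbers and driving the simulation with a clock are standard devices (Moore, 1990; Branicky, 1995). Appendix C is a quantitative form of the shadowing argument of Benaïm and Hirsch (1996). Appendix E uses a decomposition due to Wang and Sun (2005).

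## 6. Conclusion

For value iteration at representative states, the threshold in Assumption 2 of Tsitsiklis and Van Roy is also the threshold of decidability. Undecidability extends to least-squares fits and, with stepsizes $1/(t+t_0)$, to incremental updates and Q-learning.

The examples are artificial, and they leave room for useful sufficient conditions. We do not know the least number of features for which the results hold, or whether Theorem 3 holds with two actions. Our divergence proof does not cover stepsizes $t^{-a}$ with $a<1$.

## Appendix A. A Machine That Stops from Every Configuration

A *stack machine* has a finite control and four stacks, each holding an infinite sequence over a finite alphabet. At each step it reads the four top symbols. It then either stops, or changes its control state and performs at most one push or pop. A *configuration* is a control state together with arbitrary stack contents.

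**LEMMA 1** *From $\mathcal C$ one can compute a stack machine with the following properties:*

*(a) If $\mathcal C$ halts, the machine stops from every configuration.*

*(b) If $\mathcal C$ does not halt, then from a specified control state and specified top symbols, the machine runs forever and never pops a symbol that was present initially.*

**Proof.** The alphabet consists of a *token*, a symbol $\star$, and finitely many *markers*. Each marker records a return address and a control state of $\mathcal C$. If a stack begins with $j$ tokens followed by a marker, its *height* is $j$. Otherwise its height is infinite. Whether the height is positive can be read from the top symbol.

Two stacks hold the counters of $\mathcal C$ in unary. A counter is treated as zero unless its top symbol is a token. The other two stacks are the *pile* and the *supply*, and the finite control records which is which. To *move a token* from one of them to the other, the machine stops if the source has height zero. Otherwise it pushes a token on the target and pops the source, except that $\star$ is never popped. The program is:

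1. While the supply has positive height: CALL; move a token from the supply to the pile; simulate one step of $\mathcal C$, and stop if $\mathcal C$ has halted.
2. While the pile has positive height: move a token from the pile to the supply; decrement each nonzero counter; CALL; stop if the supply has height zero.
3. RETURN.

CALL pushes on the supply a marker recording the position after the CALL and the simulated control state. It also pushes a marker on each counter stack. It then exchanges the roles of pile and supply, resets the simulated control state, and goes to line 1.

RETURN pops a marker from the pile and from each counter stack, stopping if one is missing. It exchanges the roles of pile and supply and resumes as recorded in the marker taken from the pile.

The *size* of a call is the height of the pile when it is made. We claim that a call of size $j<\infty$ stops the machine if $\mathcal C$ halts within $j$ steps, and otherwise returns with the stacks and simulated control state unchanged. Indeed, the called procedure begins with pile height $0$ and supply height $j$. Moving tokens preserves the sum of these heights. Each nested call is made when the supply has positive height, so it has size less than $j$, and the claim applies to it by induction. Line 1 therefore simulates $\mathcal C$ from its initial configuration for $j$ steps, unless halting is detected. The counters are then at most $j$, so the $j$ passes through line 2 clear them and give back all the tokens. This proves the claim. By the same argument, a call of infinite size stops the machine if $\mathcal C$ halts.

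For (b), start at line 1 with $\mathcal C$ in its initial control state, with $\star$ on top of the supply, and with markers on top of the other stacks. All calls have finite size and return. Line 1 repeats forever, and no initial symbol is popped.

For (a), let $\mathcal C$ halt after $j_0$ steps, and suppose that some configuration has an infinite run. Discard any incomplete instruction at its beginning. Every call made in the run must have size less than $j_0$ and must return without effect. We regard each outermost call as a single step.

Every pass through either loop contains a call. Passes through line 1 raise the pile, and passes through line 2 lower it. Hence both loops terminate, and the run executes infinitely many RETURN instructions that match none of its calls. Let $h_r$ be the height of the pile after the $r$th of these.

Execution resumes just after a CALL. In either line, the machine then stops unless the supply has positive height. The sum of the two heights is preserved until the next RETURN, when the pile has height zero and the supply becomes the pile. Thus $h_{r+1}\ge h_r+1$. Once $h_r>j_0$, a call of size at least $j_0$ is made before the next RETURN, a contradiction. □

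## Appendix B. Proof of Theorem 4

For $a\ge0$, let $\operatorname{clip}(x,a)=\max(-a,\min(x,a))$. Let $\rho(x)=\max(0,\min(x,1))$. Both act componentwise on vectors. We specify vector fields by differential equations, but the arguments cover finite $N$ as well.

### B.1. Exact Simulation

**LEMMA 2** *From $\mathcal C$ one can compute piecewise linear maps $g:\Re^8\to\Re^8$ and $\omega:\Re^8\to[0,\infty)$, an integer $\Gamma\ge1$, and an integer point $y^\circ$ such that, for $2\Gamma+1\le N\le\infty$:*

*(a) If $\mathcal C$ halts, no $N$-trajectory of $g$ satisfies $\|y\|\le2\Gamma$ and $\omega(y)\le1/8$ at all times.*

*(b) If $\mathcal C$ does not halt, every $N$-trajectory with $\|y(0)-y^\circ\|\le1/8$ satisfies $\|y\|\le\Gamma$ and $\omega(y)=0$ at all times.*

**Proof.** Number the control states of the machine of Lemma 1 by $1,\dots,J$ and its symbols by $1,\dots,B$. Let $\nu(u,a)$ be the successor of control state $u$ when the vector of top symbols is $a$, left undefined if the machine stops. By enlarging the control, we may assume that each control state names the operation performed on entering it. For a pop, it also names the symbol removed.

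*Registers.* The vector $y$ consists of a clock $(p,q)$ and registers $r=(u,v,s_1,\dots,s_4)$. Write $[x]$ for the nearest integer to $x$. The control state is $[u]$, the top symbol of stack $j$ is $[s_j]$, and $v$ is scratch space. With $\mu=8(B+1)$, pushing and popping a symbol $a$ are represented by the mutually inverse maps

$$s_j\mapsto a+s_j/\mu,\qquad s_j\mapsto\mu(s_j-a).$$

Thus each control state names an index $j$ and a map $s_j\mapsto bs_j+c$ with $b>0$, possibly the identity.

Let $\mathcal D$ be the finite set of points $(u,0,a)$ for which $\nu(u,a)$ is defined. Starting within distance $1/4$ of $\mathcal D$, perform these six updates in order:

1. Add $\nu([u],[s])-[u]$ to $v$.
2. Add $[v]$ to $u$.
3. Add $s_j$ to $v$.
4. Add $(b-1)v$ to $s_j$.
5. Add $-s_j/b$ to $v$.
6. Add $c-b(b-1)v$ to $s_j$.

In updates 3–6, the values $j,b,c$ are those named by the current $[u]$. Updates 1 and 2 install the next control state and preserve $u-[u]$. Updates 3–6 transform $(s_j,v)$ successively into

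$$(s_j,\ v+s_j),\quad(bs_j+(b-1)v,\ v+s_j),\quad(bs_j+(b-1)v,\ v/b),\quad(bs_j+c,\ v/b).$$

The stack operation is therefore exact, whatever the value of $v$.

Each update changes one of the blocks $u$, $v$, $s$ by an amount that depends only on the other blocks. This amount needs to be specified only on finitely many disjoint compact rational boxes $\mathcal B_i$ in those other variables, and it equals an affine function $\ell_i$ on each. For large $\Lambda$, the formula $\min_i(\ell_i+\Lambda\operatorname{dist}(\cdot,\mathcal B_i))$ extends each component to a piecewise linear function. After clipping at a large integer $D$, update $m$ takes the form $r\mapsto r+A_m(r)$, where $\|A_m\|\le D$ and $A_m$ does not depend on the block it changes.

*The vector field.* Put $p_m=m(2D+3)$, $P=7(2D+3)$, $R=P+5$, and $\Gamma=R+1+J+B+3D$. Let $e_v$ be the unit vector of the coordinate $v$. Define $g$ by

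$$\begin{aligned}
\dot p&=\operatorname{clip}(q,1)-\big(p-\operatorname{clip}(p,R)\big),\\
\dot q&=-\operatorname{clip}(p,1)-\big(q-\operatorname{clip}(q,R)\big),\\
\dot r&=\operatorname{clip}\Big(\sum_{m=1}^6\big(\rho(p-p_m+A_m(r))-\rho(p-p_m)\big),\ q_+\Big)-\operatorname{clip}\big(v,(-q)_+\big)e_v,
\end{aligned}$$

where scalars are added to vectors componentwise. The $m$th summand, which we call a *pulse*, vanishes unless $p_m-D\le p\le p_m+D+1$. These intervals are disjoint and lie in $(2,P)$. Each pulse has norm at most one. Define also

$$\omega(y)=\max\Big\{(P+3-|p|-|q|)_+,\ \min\big\{(2-|p|)_+,\ q_+,\ (\operatorname{dist}(r,\mathcal D)-\tfrac18)_+\big\}\Big\}.$$

*Passages.* Consider a trajectory on which

$$|p|,|q|\le2\Gamma\quad\text{and}\quad|p|+|q|\ge P+2\quad\text{at all times.}\tag{B.1}$$

A discrete step changes each of $p$ and $q$ by at most one. While $|p|\le P+1$, we have $|q|\ge1$, so $q$ keeps its sign and $p$ has velocity exactly $\operatorname{sign}q$. Also, $p$ cannot stay above $P$ forever, since $q$ would then tend to $-R-1$ and the velocity of $p$ would eventually be at most $-1$. Likewise, $p$ cannot stay below $-P$. Hence $p$ crosses $[-P,P]$ infinitely often, alternating between *forward* passages, with $q\ge1$, and *backward* passages, with $q\le-1$. Outside forward passages, $u$ and $s$ are constant and $|v|$ does not increase.

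For all real $x$ and $\theta$ and every positive integer $N$,

$$\int_{-\infty}^{\infty}\big(\rho(p+x)-\rho(p)\big)\,dp=x,\qquad\frac1N\sum_{k\in\mathbb Z}\Big(\rho\big(\theta+\tfrac kN+x\big)-\rho\big(\theta+\tfrac kN\big)\Big)=x.\tag{B.2}$$

Indeed, both left sides are Lipschitz in $x$, vanish at zero, and have derivative one almost everywhere. For the sum, this is because an interval of length one in general position contains exactly $N$ points of a grid of spacing $1/N$.

During pulse $m$ of a forward passage, the outer clipping is inactive, the last term of $\dot r$ vanishes, and $A_m(r)$ is constant. By (B.2), the pulse adds exactly $A_m(r)$ to $r$. A forward passage thus performs the six updates in order.

*Proof of (a).* A trajectory with the stated bounds satisfies (B.1). In every complete forward passage there is a time when $|p|\le1$. At that time, $\omega\le1/8$ forces $\operatorname{dist}(r,\mathcal D)\le1/4$. Hence the registers undergo an infinite sequence of steps prescribed by $\nu$.

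These steps form a run of the stack machine. To define its initial configuration, let the symbol at depth $k\ge0$ of stack $j$ be the value of $[s_j]$ when the number of pops of that stack first exceeds the number of pushes by $k$. Choose it arbitrarily if this never happens. After a push of $a$ we have $[s_j]=a$, and the matching pop restores the previous value of $s_j$ exactly. By induction, $[s_j]$ is the top symbol of stack $j$ at every step. The run is infinite, contrary to Lemma 1(a).

*Proof of (b).* Let $y^\circ$ have $p=0$, $q=R$, $v=0$, and the control state and top symbols of Lemma 1(b).

The square $|p|,|q|\le R+1$ is forward invariant. Let

$$H(p,q)=\int_0^p\operatorname{clip}(x,1)\,dx+\int_0^q\operatorname{clip}(x,1)\,dx.$$

In the square $|p|,|q|\le R$, the velocity of the clock is orthogonal to the gradient of the convex function $H$. Hence $H$ does not decrease there, either along the flow or in a discrete step. Outside that square, $H\ge R-1/2$, and a discrete step changes $H$ by at most $4/N\le1$. It follows that $|p|+|q|\ge H\ge R-3/2>P+3$ at all times. So (B.1) holds, and the first term of $\omega$ vanishes.

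Suppose that $\operatorname{dist}(r,\mathcal D)\le1/8$ before the first pulse of a forward passage, as is true initially. The passage performs the next step of the run of Lemma 1(b), and each register stays within $3D$ of its earlier value. The offset $u-[u]$ is preserved. No initial symbol is popped, so afterward each $s_j$ equals either its initial value or a value produced by a push. In both cases it is within $1/8$ of the top symbol.

During the following backward passage, which lasts about $2P$ time units, $|v|$ decreases at rate at least $\min(|v|,1)$. It falls from at most $3D+1$ to less than $1/8$. Thus $\operatorname{dist}(r,\mathcal D)\le1/8$ before the first pulse of every forward passage. The second term of $\omega$ therefore vanishes, and $\|y\|\le\Gamma$. □

### B.2. Expansion and Contraction

Let $x=(y,z)\in\Re^9$. Replacing each constant term $c$ in the formulas for $g$ and $\omega$ by $cz$ gives homogeneous maps $\hat g$ and $\hat\omega$. For $z>0$ they equal $zg(y/z)$ and $z\omega(y/z)$. Put

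$$G(x)=(\hat g(x),0),\qquad\Omega(x)=\max\{0,\ \hat\omega(x),\ \|x\|-\Gamma z\},\qquad\epsilon=\frac1{16\Gamma}.$$

If $\Omega(x)<\epsilon\|x\|$, then $0<\|x\|\le2\Gamma z$, and hence

$$z>0,\qquad\|y/z\|\le2\Gamma,\qquad\omega(y/z)\le1/8.\tag{B.3}$$

Choose an integer $L\ge1$ such that $\|2x+G(x)\|\le L\|x\|$ and $\Omega$ has Lipschitz constant $L$. Let $\tau=\epsilon/(8L^2)$ and $C=28/(\epsilon\tau)$. Add a monitor variable $w$, and define a homogeneous vector field $E$ in the variables $\xi=(x,w)\in\Re^{10}$ by

$$\begin{aligned}
\dot x&=\operatorname{clip}\big(2x+G(x),\ L(3\|x\|-w)_+\big),\\
\dot w&=C\min\big\{\|x\|,\ \Omega(x)+(w-\|x\|)_+\big\}.
\end{aligned}$$

Along trajectories of $E$, the monitor $w$ never decreases. If $w\le2\|x\|$, then $\dot x=2x+G(x)$. If $w\ge3\|x\|$, then $x$ remains fixed forever. We take

$$f(\xi)=E(\xi)-\xi,\qquad\xi^\circ=(y^\circ,1,0),\qquad N_0=2\Gamma+1+2/\tau.$$

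By homogeneity, the $k$th point of an $N$-trajectory of $f$ is $(1-1/N)^k$ times the $k$th point of the $(N-1)$-trajectory of $E$ with the same start. In continuous time the factor is $e^{-t}$. Similarly,

$$x+\frac{2x+G(x)}{N-1}=\frac{N+1}{N-1}\Big(x+\frac{G(x)}{N+1}\Big).$$

So, as long as $w\le2\|x\|$ and $z>0$, the ratio $y/z$ follows an $(N+1)$-trajectory of $g$. Here $\infty\pm1=\infty$.

*Proof of Theorem 4(b).* Start with $z>1/2$, $w<z$, and $\|y/z-y^\circ\|<1/8$. By Lemma 2(b), the trajectory of $E$ has $\Omega=0$, constant $w$, and increasing $z$, and it remains in the region $w\le\|x\|$. Along the trajectory of $f$, the coordinate $z$ is multiplied by $(1+1/N)^{Nt}$, or by $e^t$ if $N=\infty$. Either factor is at least $2^t$.

*Proof of Theorem 4(a).* Suppose that some $N$-trajectory of $f$ stays bounded away from zero. Then the corresponding trajectory of $E$ grows exponentially. It never reaches the region $w\ge3\|x\|$, where $x$ is fixed and $w$ grows at most linearly. Thus $w(0)\le w<3\|x\|$ at all times. Consequently $\|x\|\to\infty$, and eventually $w\ge-\|x\|$.

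Suppose that at one of these later times

$$\Omega(x)+(w-\|x\|)_+\ge\epsilon\|x\|,\tag{B.4}$$

and let $X>0$ be the value of $\|x\|$ at that time. During the next $\tau$ time units, $x$ moves by at most $2LX\tau=\epsilon X/(4L)$. Since $w$ does not decrease, the left side of (B.4) remains at least $\epsilon X/2$, and so does $\|x\|$. The discrete step $1/(N-1)$ is at most $\tau/2$. Hence, within this period, $w$ increases by at least $C(\epsilon X/2)(\tau/2)=7X$. We then have $w\ge6X\ge3\|x\|$, which is impossible.

So (B.4) fails at all sufficiently late times. From then on, $w\le2\|x\|$ and (B.3) holds, contradicting Lemma 2(a).

Every trajectory of $f$ that starts on the unit sphere therefore reaches norm less than $1/2$. By continuity and compactness, this happens within a time that is uniform over the sphere. Growth during that time is bounded because $f$ is Lipschitz. Homogeneity and repetition give exponential decay. □

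## Appendix C. Stochastic Approximation

In this appendix, $|\cdot|$ is the Euclidean norm, and $t$ ranges over $t_0,t_0+1,\dots$, where $t_0\ge1$ is real.

**LEMMA 3** *Let $h$ have Euclidean Lipschitz constant at most $1/8$, with $h(0)=0$, and let $\varphi_s$ be its flow. Let $W_{t_0}$ be deterministic, and let*

$$W_{t+1}=W_t+\frac{h(W_t)+\eta_t}{t}+\frac{\zeta_t}{t^2},$$

*where $\eta_t$ is a martingale difference sequence and $|\eta_t|,|\zeta_t|\le C|W_t|$. Then*

$$W_t=\varphi_{\log(t/t_0)}(Y_t)-R_t,$$

*where $R_t\to0$ with probability 1 and $E\sup_t|Y_t-W_{t_0}|\le c\,t_0^{-1/2}|W_{t_0}|$. The constant $c$ depends only on $C$.*

**Proof.** We let $c$ change from line to line, and we put $a_t=(t/t_0)^{1/8}$ and $w_0=|W_{t_0}|$. Orthogonality of $\eta_t$ to the past gives

$$(E|W_{t+1}|^2)^{1/2}\le\Big(1+\frac1{8t}+\frac c{t^2}\Big)(E|W_t|^2)^{1/2}.$$

Hence $(E|W_t|^2)^{1/2}\le ca_tw_0$. By the martingale convergence theorem, $R_t=\sum_{s\ge t}\eta_s/s$ exists and tends to zero with probability 1. Moreover, $(E|R_t|^2)^{1/2}\le ca_tt^{-1/2}w_0$.

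The vector $Z_t=W_t+R_t$ satisfies $Z_{t+1}=Z_t+h(W_t)/t+\zeta_t/t^2$. Comparing this with the flow gives

$$|Z_{t+1}-\varphi_{\log(1+1/t)}(Z_t)|\le c\big(|R_t|/t+|W_t|/t^2\big).$$

Define $Y_t=\varphi_{-\log(t/t_0)}(Z_t)$. Since $\varphi_{-s}$ has Lipschitz constant at most $e^{s/8}$,

$$E|Y_{t+1}-Y_t|\le c\,a_t^2t^{-3/2}w_0=c\,t_0^{-1/4}t^{-5/4}w_0.$$

Summing over $t$ and using $Y_{t_0}-W_{t_0}=R_{t_0}$ proves the lemma. □

We use two consequences.

(i) If the flow is globally exponentially stable, then $W_t\to0$ with probability 1, because $Y_t$ is bounded with probability 1.

(ii) Suppose that the flow tends to infinity uniformly on a ball around $W^\circ$, and that $W_{t_0}=W^\circ$. By Markov's inequality, $Y_t$ remains in that ball with probability $1-O(t_0^{-1/2})$. On this event, $|W_t|\to\infty$.

## Appendix D. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** We first make the vector field concave. Every homogeneous piecewise linear scalar function can be effectively written as a difference of two minima of linear forms. This follows by induction on its formula, using

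$$\min(a-b,\ c-d)=\min(a+d,\ c+b)-(b+d).$$

Write the components of the field of Theorem 4 in this way, as $f_k=a_k-b_k$, and let $b=\sum_kb_k$. For $W\in\Re^{11}$, put $\xi_k=W_k-W_{11}$ for $k\le10$, and define

$$h_k(W)=f_k(\xi)+b(\xi)-W_{11}\quad(k\le10),\qquad h_{11}(W)=b(\xi)-W_{11}.$$

Each component has the form $h_k(W)=\min_{\theta\in\Theta_k}\theta^TW$ for a computable finite set $\Theta_k$ of rational vectors. Along an $N$-trajectory of $h$, the vector $\xi$ follows an $N$-trajectory of $f$, and $W_{11}$ obeys a stable linear equation driven by $b(\xi)$. Thus $h$ is exponentially stable if $\mathcal C$ halts. Otherwise its trajectories grow exponentially, uniformly on a neighborhood of $W^\circ=(\xi^\circ,0)$.

Let $\lambda=\beta'/\beta$, $m=\lceil2\lambda^2/(\beta'-1)\rceil$, and $\kappa=1+m+2\lambda^2$. The state space contains an absorbing state $0$ with $F(0)=0$. For each $k=1,\dots,11$, it also contains:

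- two states $k^+$ and $k^-$, with features $\lambda e_k$ and $-\lambda e_k$, both of which move to state $0$;
- a representative state $i_k$ and $m$ auxiliary states, all with feature vector $e_k$.

Then $n=11(m+3)+1$ and $M^TM=\kappa I$. The projection of Algorithm I has norm $\lambda$. That of Algorithm II has norm $\lambda(1+m+2\lambda)/\kappa\le\lambda$. The gains are therefore as claimed.

For a vector $d$ with $\sum_l|d_l|\le\beta'$, let *action $d$* move to $l^+$ with probability $(d_l)_+/\beta'$, to $l^-$ with probability $(-d_l)_+/\beta'$, and to state $0$ otherwise. Under this action, the discounted expected value of $MW$ at the next state is $d^TW$.

Choose $N\ge N_0$ so that $\kappa N$ is an integer and $h/(nN)$ has Euclidean Lipschitz constant at most $1/8$. Take it large enough that $1+\sum_l|\theta_l|/N\le\beta'$ for every $\theta$ in every $\Theta_k$. Give $i_k$ the actions $e_k+\theta/N$, for $\theta\in\Theta_k$. Give each auxiliary state with index $k$ the single action $(1+2\lambda^2/m)e_k$. Then $T_{i_k}(MW)=W_k+h_k(W)/N$, and

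$$\sum_{i\in S}F(i)\big(T_i(MW)-F(i)^TW\big)=\frac{h(W)}N+m\frac{2\lambda^2}{m}W-2\lambda^2W=\frac{h(W)}N.$$

Algorithm I therefore generates $N$-trajectories of $h$, and Algorithm II generates $\kappa N$-trajectories. This proves the assertions about these two algorithms.

Algorithm III satisfies the hypotheses of Lemma 3 with mean field $h/(nN)$ and $\zeta_t=0$. Consequences (i) and (ii) give part (a) and the limit in part (b). Finally, for any $t_0$ and $j$, there is positive probability that the first $j$ samples all equal state $0$. The algorithm then restarts from $W^\circ$ with $t_0+j$ in place of $t_0$. Taking $j$ large shows that divergence has positive probability. □

**Proof of Theorem 2.** We use the following known result. If $A:\Re^n\to\Re^n$ is nonexpansive in the maximum norm, then every bounded orbit of $A$ converges to a periodic orbit, and every periodic point has period at most $3^n$ (Lemmens and Scheutzow, 2005; Lemmens and Nussbaum, 2012, Chapter 4).

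When the gain is at most one, $A=\Pi\circ T$ is nonexpansive. If $A$ has a fixed point, all its orbits are bounded. Hence all orbits converge if and only if $A$ has a fixed point and every solution of $A^j(V)=V$ with $1\le j\le3^n$ is a fixed point. They all converge to $V^*$ if and only if $V^*$ is the only such solution. Since $A$ is piecewise linear with rational data, both conditions can be checked by solving finitely many systems of linear inequalities. □

## Appendix E. Proof of Theorem 3

We first bound the number of terms in each minimum, following Wang and Sun (2005). By Radon's theorem, a set of twelve or more vectors in $\Re^{10}$ can be partitioned into nonempty sets $I$ and $J$ whose convex hulls intersect. For each $W$, some $\theta'\in J$ then satisfies $\theta'^TW\ge\min_{\theta\in I}\theta^TW$. Pairing the subsets of $J$ that differ only in $\theta'$ gives

$$\sum_{J'\subseteq J}(-1)^{|J'|}\min_{\theta\in I\cup J'}\theta^TW=0.$$

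This expresses the minimum over $I\cup J$ through minima over smaller sets. By repetition, the field of Theorem 4 can be effectively written as a finite sum

$$f(W)=\sum_l\phi_l\min_{\theta\in\Theta_l}\theta^TW,\qquad\phi_l\in\{\pm e_1,\dots,\pm e_{10}\},\quad|\Theta_l|\le11.$$

Adding terms with $\Theta_l=\{0\}$ if necessary, we may assume that the $\phi_l$ span $\Re^{10}$.

The state $o$ has one action, with feature vector zero, which leads at random into one of finitely many *branches*. A branch $(\phi,\Psi)$ has two states. The first has one action, with feature vector $\phi$, leading to the second. The second has one action for each entry $\psi$ of the list $\Psi$, with feature vector $\psi$, and all of these lead to $o$. The sum of the two expected update directions in the branch is

$$\beta\phi\min_{\psi\in\Psi}\psi^TW-\phi\phi^TW-\frac1{|\Psi|}\sum_{\psi\in\Psi}\psi\psi^TW.\tag{E.1}$$

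Include the branches $(\phi_l,\Theta_l/\beta)$, each with weight one. Their contributions (E.1) add up to $f(W)-\sum_jc_j\chi_j\chi_j^TW$, for certain rational vectors $\chi_j$ and positive rational numbers $c_j$.

To cancel the unwanted terms, let $A=\lceil32/\beta^2\rceil$. For each $j$ and each sign, include a branch with $\phi=\pm\chi_j$ whose list $\Psi$ consists of $\pm4\chi_j/\beta$ and $A-1$ zeros. Since $\min(0,x)-\min(0,-x)=x$, these two branches together contribute

$$\gamma\,\chi_j\chi_j^TW,\qquad\gamma=4-2-\frac{32}{\beta^2A}\ge1.$$

Give each of them weight $c_j/\gamma$. The weighted sum of all contributions is now exactly $f(W)$.

Finally, add an idle branch $(0,\{0\})$. Give it a weight so large that, if $Z$ is the total weight, $f/(3Z)$ has Euclidean Lipschitz constant at most $1/8$. From $o$, enter each branch with probability equal to its weight divided by $Z$. There are at most $A$ actions per state, and every state-action pair is visited infinitely often with probability 1.

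The trajectory returns to $o$ every three steps. Index its $k$th cycle by $t=k+t_0/3$. The stepsizes in this cycle are $1/(3t)+O(t^{-2})$, and within the cycle $W$ changes by $O(\|W\|/t)$. Observed at the visits to $o$, the algorithm therefore satisfies the recursion of Lemma 3 with $h=f/(3Z)$.

For (a), condition on the history up to a visit to $o$ at which $t\ge1$, and apply Theorem 4(a) and consequence (i). For (b), take $W^\circ=\xi^\circ$. Theorem 4(b) and consequence (ii) show that the probability of divergence tends to one as $t_0\to\infty$. It is positive for every $t_0$, because any given number of initial cycles may be spent in the idle branch. □
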